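\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,enumerate,parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\restr}{{\upharpoonright}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{A source coding theorem for Kobayashi compressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence $X$ is $f$-compressible in the sense of Kobayashi if, for each $n$, its first $n$ letters can be computed from the first $f(n)$ bits of one fixed oracle. For a computable source $\mu$, each prefix $X\restr_n$ has a monotone description of length $-\log\mu(X\restr_n)+O(1)$. We ask how many further bits $r(n)$ are needed when the descriptions must be prefixes of a single oracle.

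Let $\mu$ be a memoryless source on a finite alphabet whose probabilities are algebraic and not all powers of $2$, and let $r$ be computable and non-decreasing. We prove that a Martin-L\"of $\mu$-random sequence is compressible with redundancy $r$ if and only if $\sum_n4^{-r(n)}$ is finite. The same series governs the almost sure cost of sampling $\mu$ exactly from fair bits. The criterion also holds for computable memoryless sources that satisfy a Diophantine condition of full measure, and for finite irreducible rational Markov chains with a cycle whose probability is not a power of $2$. If the memoryless source $\mu$ above is rational, then \emph{all} sequences have redundancy $r$ if and only if $\sum_n2^{-r(n)}$ is finite. For the remaining computable non-dyadic memoryless sources we determine only the leading term $\frac12\log n$ for random sequences.
\end{abstract}

\section{Introduction}
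Shannon's theory assigns to a string $\sigma$ emitted by a source $\mu$ the information content
\[
I(\sigma)=-\log\mu(\sigma),
\]
with logarithms in base $2$. Algorithmic information theory confirms this value for individual sequences. If $\mu$ is computable then the monotone complexity of $X\restr_n$ is at most $I(X\restr_n)+O(1)$, and by the Levin--Schnorr theorem the reverse inequality characterizes the Martin-L\"of $\mu$-random sequences, which we simply call $\mu$-random. We refer to \cite{SUV} for background.

Here different prefixes may have unrelated descriptions. A receiver who decodes a stream as it arrives needs each description to extend the previous one. This paper determines the cost of that requirement for the standard sources of information theory.

\subsection{Kobayashi compressibility and redundancy}
Sequences $X$ are over a finite alphabet $A$ with at least two letters, and oracles are binary. Following Kobayashi \cite{Kob}, $X$ is \emph{$f$-compressible} if some oracle machine, with some oracle $Y$, computes each $X\restr_n$ with use at most $f(n)$, that is, querying only the first $f(n)$ bits of $Y$.

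\begin{defi}[Redundancy]
Given a measure $\mu$ on $A^\omega$, we say that $X$ has redundancy $r$ if it is $f$-compressible for some $f$ with $f(n)\le I(X\restr_n)+r(n)+O(1)$.
\end{defi}

The machine, the oracle and the constant may all depend on $X$, and there are no bounds on time or memory. A \emph{sampler} for $\mu$ is an oracle machine which, on a uniformly distributed oracle, almost surely computes an infinite sequence, the distribution of this sequence being exactly $\mu$.

A \emph{memoryless source} is a vector $p=(p_a)_{a\in A}$ of positive probabilities, and then $\mu$ denotes the product measure. Write $\|x\|$ for the distance from $x$ to the nearest integer.

\begin{defi}
A memoryless source is dyadic if every $p_a$ is an integer power of $2$. It is Diophantine if there is $K\ge1$ such that $\|I(\sigma)\|\ge(|\sigma|+1)^{-K}$ for all nonempty strings $\sigma$.
\end{defi}

For a dyadic source, concatenating Huffman codewords gives redundancy $0$. Lebesgue almost every source is Diophantine (Section \ref{sec:arith}).

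\subsection{Previous work}
Kobayashi \cite{Kob} proved that, for computable non-decreasing $f$, all computably enumerable sets are $f$-compressible exactly when $\sum_n2^{-f(n)}$ converges. Barmpalias and Downey \cite{BD} revived his notion. They showed that for the fair coin, $X$ is Martin-L\"of random exactly when the trivial use $n$ can never be improved by an unbounded amount, and they noted that a computable bound on the use is a bound on the monotone complexity. For other sources this leaves the question of how closely the monotone complexity can be approached.

Barmpalias and Lewis-Pye \cite[Theorem 1.3]{BL} proved that if $u$ is a computable integer function with $\sum_\sigma2^{-u(\sigma)}<\infty$, then every $X$ is computable from a random oracle with use $u(X\restr_n)+O(1)$. Levin's rounding of semimeasures gives another proof \cite{BS}. Hence, for computable $\mu$ and $r$,
\begin{equation}\label{eq:BL}
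\text{every sequence has redundancy $r$, provided that }\textstyle\sum_n2^{-r(n)}<\infty .
\end{equation}
To our knowledge this bound, roughly $\log n$, is the best one available even for the random sequences of a biased coin. The known lower bounds concern specially constructed sequences. Barmpalias, Lewis-Pye and Teutsch \cite{BLT} used betting strategies with restricted wagers to bound the redundancy of computations from \emph{random} oracles. A diagonal argument of Raskin \cite[Section 6]{Shen} gives a sequence that cannot be compressed to its monotone complexity.

The samplers of Knuth and Yao \cite{KY} and of Han and Hoshi \cite{HH} have bounded \emph{expected} redundancy at each $n$, so the cost studied here is invisible in expectation. Other resources have also been traded against average redundancy: memory by Draper and Saad \cite{DS1,DS2}, and, using Diophantine approximation, precision by Reznik \cite{Rez} and delay by Shayevitz, Meron, Feder and Zamir \cite{SMFZ}.

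\subsection{Our results}
Throughout, $r:\Nat\to\Nat$ is non-decreasing. Our main result is a criterion of the same form as Kobayashi's, but with a different series.

\begin{thm}[Source coding with a single oracle]\label{thm:main}
Let $p$ be a memoryless source which is either non-dyadic with algebraic probabilities, or computable and Diophantine. If $r$ is computable and non-decreasing, then the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $\sum_n4^{-r(n)}$ is finite;
\item some $\mu$-random sequence has redundancy $r$;
\item every $\mu$-random sequence has redundancy $r$, with a Martin-L\"of random oracle;
\item $\mu$ has a sampler whose use is almost surely at most $I(X\restr_n)+r(n)+O(1)$, where $X$ is its output and the constant depends on the oracle.
\end{enumerate}
\end{thm}

For example, every Martin-L\"of random ternary sequence can be computed with use
\[
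n\log3+\tfrac12\log n+c\log\log n+O(1)
\]
if $c>\frac12$, and none can if $c\le\frac12$. Thus uniform compression and monotone complexity already differ on the typical output of the simplest sources. The proof relativizes, so the criterion holds for almost every source if machines and tests are given access to $p$. It also yields a dichotomy for rational Markov chains.

\begin{thm}[Markov sources]\label{thm:markov}
Let $\mu$ be the law of an irreducible Markov chain on $A$ with rational transition probabilities and a fixed initial state. If the product of the transition probabilities around each cycle is a power of $2$, then every $\mu$-random sequence has redundancy $0$. Otherwise clauses (a)--(d) of Theorem \ref{thm:main} are equivalent for $\mu$ and every computable non-decreasing $r$.
\end{thm}

In the worst case the redundancy doubles, and \eqref{eq:BL} is sharp even for arbitrary oracles.

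\begin{thm}[Compressing all sequences]\label{thm:all}
If $p$ is a non-dyadic memoryless source with rational probabilities and $r$ is computable and non-decreasing, then the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $\sum_n2^{-r(n)}$ is finite;
\item every $X\in A^\omega$ has redundancy $r$.
\end{enumerate}
\end{thm}

We do not know whether Theorem \ref{thm:main} holds for every computable non-dyadic source. Without an arithmetic hypothesis we obtain the leading term, and we also obtain it for a typical source to which the machine has no access.

\begin{thm}[Arbitrary and unknown sources]\label{thm:lead}\leavevmode
\begin{enumerate}[\hspace{0.5cm}(a)]
\item For every computable non-dyadic memoryless source, each $\mu$-random sequence has redundancy $\gamma\log n$ for all $\gamma>1/2$ and for no $\gamma<1/2$.
\item For Lebesgue almost every memoryless source on $k$ letters, $\mu$-almost every sequence has redundancy $\gamma\log n$ for all $\gamma>k/2$ and for no $\gamma<k/2$.
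\end{enumerate}
\end{thm}

When prefixes are coded separately, the constant corresponding to (b) is Rissanen's $(k-1)/2$ \cite{Ris}. So using a single oracle costs as much as one additional unknown parameter.

The base $4$ has a simple explanation. With redundancy $r$, about $N=2^{r(n)}$ oracle strings code $X\restr_n$, and they must be shared among its extensions in the proportions $p_a$. Rounding causes relative errors of order $1/N$. These have mean zero, so it is their squares that accumulate, which gives the upper bound of Section \ref{sec:upper}. The difficulty in the converse is that rounding can be avoided for long periods: $3^j$ strings can be divided exactly into thirds $j$ times. In Section \ref{sec:round} we show that, for the sources of Theorem \ref{thm:main}, such coincidences save only a constant factor in the long run. Section \ref{sec:lower} derives the theorems.

\section{Compression and exact sampling}\label{sec:upper}

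\subsection{From dyadic measures to machines}\label{sec:alloc}
We use the standard allocation of oracle space; compare \cite{BS}. Let $\nu$ be a measure on $A^\omega$ of mass at most $1$, given by a computable function from strings to dyadic rationals. Let $v$ be a computable integer function on strings, non-decreasing under extension, such that each $\nu(\sigma a)$ is a multiple of $2^{-v(\sigma)}$.

Start with a union $P(\varnothing)$ of cylinders of length $v(\varnothing)$, of measure $\nu(\varnothing)$. Divide the cylinders of length $v(\sigma)$ inside $P(\sigma)$, in lexicographic order, into sets $P(\sigma a)$ of measure $\nu(\sigma a)$. Each $Y\in P(\varnothing)$ then computes the unique $X$ with $Y\in\bigcap_nP(X\restr_n)$, and the use for $X\restr_n$ is at most $v(X\restr_n)$. By compactness, every $X$ whose prefixes all have positive $\nu$-measure is obtained in this way.

\subsection{The upper bound}
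The supermartingale in the next proof is the usual one behind Kakutani's theorem and its effective version by Vovk \cite{Vovk}. We write $\mu(a|\sigma)=\mu(\sigma a)/\mu(\sigma)$.

\begin{lem}\label{lem:upper}
Let $\mu$ be a computable probability measure whose null strings form a computable set, and let $r$ be computable with $\sum_n4^{-r(n)}<\infty$. There is a sampler for $\mu$ with the following property. If its output $X$ is $\mu$-random and the nonzero numbers $\mu(a|X\restr_n)$ are bounded away from $0$, then its use is at most $I(X\restr_n)+r(n)+O(1)$.
\end{lem}

\begin{proof}
Put $\mu_0=\mu$. For $k\ge1$ we split $\mu_{k-1}=\nu_k+\mu_k$ into computable measures of mass $2^{-k}$ with the same null strings as $\mu$, where $\nu_k$ takes dyadic values.

Fix $k$. Suppose that $\mu(\sigma)>0$ and that $\nu_k(\sigma),\mu_k(\sigma)>0$ have been defined. Let $m(\sigma)$ be the least nonzero $\mu(a|\sigma)$, and let
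\[
d(\sigma)=2^{-k-2-r(|\sigma|)}\,m(\sigma)\min\{\nu_k(\sigma),\mu_k(\sigma)\}.
\]
Compute an integer $w(\sigma)$ with $d(\sigma)/8\le|A|\,2^{-w(\sigma)}\le d(\sigma)$, and let $v_k(\sigma)$ be the maximum of $w$ on the prefixes of $\sigma$. For the letters with $\mu(\sigma a)>0$, choose multiples $\nu_k(\sigma a)$ of $2^{-v_k(\sigma)}$ which add up to $\nu_k(\sigma)$ and satisfy
\[
|\nu_k(\sigma a)-\nu_k(\sigma)\mu_{k-1}(a|\sigma)|\le d(\sigma).
\]
To do so, round all of these values but one and give the remainder to the last letter. Both $\nu_k(a|\sigma)$ and $\mu_k(a|\sigma)$ then differ from $\mu_{k-1}(a|\sigma)$ by at most $2^{-k-2-r(|\sigma|)}\mu(a|\sigma)$. Adding the errors from $1,\dots,k$, we get for $\xi\in\{\nu_k,\mu_k\}$
\begin{equation}\label{eq:close}
|\xi(a|\sigma)-\mu(a|\sigma)|\le2^{-2-r(|\sigma|)}\mu(a|\sigma).
\end{equation}
In particular the new values are positive and the recursion continues.

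Apply Section \ref{sec:alloc} to $\nu_k$ and $v_k$ on the oracles that begin with $1^{k-1}0$. The mass of $\mu_k$ tends to $0$, so $\sum_k\nu_k=\mu$ and we have a sampler for $\mu$.

By \eqref{eq:close}, summing over the letters with $\mu(\sigma a)>0$,
\[
\sum_a\frac{\mu(a|\sigma)^2}{\xi(a|\sigma)}
=1+\sum_a\frac{(\mu(a|\sigma)-\xi(a|\sigma))^2}{\xi(a|\sigma)}\le1+4^{-r(|\sigma|)} .
\]
Hence $\frac{\mu(\sigma)}{\xi(\sigma)}\prod_{i<|\sigma|}(1+4^{-r(i)})^{-1}$ is a computable $\mu$-supermartingale, and it is bounded along each $\mu$-random $X$. The product converges to a positive limit, so $\nu_k/\mu$ and $\mu_k/\mu$ are bounded away from $0$ along $X$. If the same holds for $m$, then $w(X\restr_n)\le I(X\restr_n)+r(n)+O(1)$. The right side is non-decreasing in $n$, so it also bounds $v_k(X\restr_n)$.
\end{proof}

\section{Rounding errors on the circle}\label{sec:round}

\subsection{Arithmetic preliminaries}\label{sec:arith}
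A non-dyadic source on a finite alphabet has a letter $a$ with $\log p_a$ irrational. Otherwise there is $m$ such that each $p_a$ is an integer power of $2$ times one of $1,2^{1/m},\dots,2^{(m-1)/m}$. These $m$ numbers are linearly independent over $\mathbb Q$, so $\sum_ap_a=1$ forces the source to be dyadic.

We use the theorem of Baker and Fel'dman \cite[Theorem 3.1]{Baker}: for fixed positive algebraic numbers $\lambda_1,\dots,\lambda_m$ there is $C$ such that every nonzero integer combination $\sum_in_i\ln\lambda_i$ has absolute value at least $\max(2,|n_1|,\dots,|n_m|)^{-C}$. So for strings over finitely many letters with algebraic probabilities there is $K\ge1$ such that
\begin{equation}\label{eq:baker}
\|I(\sigma)\|\ge(|\sigma|+1)^{-K}\quad\text{whenever $I(\sigma)$ is not an integer.}
\end{equation}

To see that almost every source is Diophantine, restrict $p$ to a compact part of the open simplex. Fix a string $\sigma$ of length $n$ containing the letter $a$, and vary $p_a$ and one other probability while keeping their sum fixed. As a function of $p_a$, the quantity $I(\sigma)$ is $O(n)$ and has second derivative at least $1$. Hence the sources with $\|I(\sigma)\|\le\delta$ have measure $O(n\sqrt\delta)$. There are at most $(n+1)^{|A|}$ vectors of letter counts, so the claim follows from the Borel--Cantelli lemma with $\delta=(n+1)^{-2|A|-6}$.

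\subsection{Almost stationary measures}
For the rest of this section the memoryless source may have a finite or countable alphabet. We fix a letter $a$ such that $\alpha=\log p_a$ is irrational. The symbols $C,c$ denote positive constants that may change from line to line and do not depend on the data $N,\eps,\rho$ introduced below.

Let $N\ge4$ be a power of $2$ and let $\Tor=\mathbb R/\mathbb Z$. Put
\[
\mathbb F_N=\{i2^j: 1\le i\le N,\ i,j\in\mathbb Z\},\qquad F_N=\{\log y\bmod1:y\in\mathbb F_N\}\subset\Tor .
\]
An element of $\mathbb F_N$ which is at least $2^j$ is a multiple of $2^j/N$. Neighbouring points of $F_N$ are between $1/N$ and $3/N$ apart.

Let $S_m=\log\mu(X\restr_m)\bmod1$, where $X$ has law $\mu$; this is a random walk on $\Tor$. For $L\ge1$, an \emph{$L$-function} is a map $h:\Tor\to\mathbb C$ with $|h|\le1$ and Lipschitz constant at most $L$. We write $\rho(h)$ for $\int h\,d\rho$.

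\begin{defi}
A probability measure $\rho$ on $F_N$ is $\eps$-stationary if, for all $m,L\ge1$ and all $L$-functions $h$,
\[
|\Ex\,\rho(h(\cdot+S_m))-\rho(h)|\le\eps\,(L\sqrt m+m)/N .
\]
\end{defi}

\begin{prop}\label{prop:round}
Suppose that $F_N$ carries an $\eps$-stationary measure $\rho$.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item For each $\theta>0$ we have $\eps\ge cN^{-\theta}$, where $c>0$ depends only on $p$ and $\theta$.
\item If $p_a$ is algebraic then $\eps\ge c$, where $c>0$ depends only on $p$.
\item If $p$ is Diophantine then $\eps\ge c$, where $c>0$ depends only on $p$.
\end{enumerate}
\end{prop}

The exact criterion rests on (b) and (c). We may assume that $0<\eps\le1$. Since (a) covers any bounded range of $N$, for (b) and (c) it suffices to reach a contradiction when $\eps$ is small and $N$ is large. We first pass from the random walk to a single rotation.

\begin{lem}\label{lem:rot}
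For every Borel set $E\subseteq\Tor$, every $m\ge1$ and $0<R\le N$,
\[
\rho\{x:\dist(x+m\alpha,E)<R/N\}\ge\rho(E)-Cm(\eps/R)^{1/3}.
\]
\end{lem}

\begin{proof}
Let $h$ be an $L$-function and $G(x)=\rho(h(\cdot+x))$. If $n_a$ counts the occurrences of $a$ in $X\restr_M$, then by symmetry
\[
\Ex\,G(S_{M-1}+\alpha)=\Ex\Big[G(S_M)\frac{n_a}{Mp_a}\Big],
\qquad\text{and}\qquad \Ex\Big|\frac{n_a}{Mp_a}-1\Big|\le(Mp_a)^{-1/2}.
\]
Stationarity, applied to $h$ and to $h(\cdot+\alpha)$, gives $|G(\alpha)-G(0)|\le4\eps LM/N+(Mp_a)^{-1/2}$. If $\eps L\le N$, take $M=\lceil(\eps L/N)^{-2/3}\rceil$ to get $|G(\alpha)-G(0)|\le C(\eps L/N)^{1/3}$; otherwise this bound is trivial. Applying it to translates of $h$ yields $|G(m\alpha)-G(0)|\le Cm(\eps L/N)^{1/3}$. Now take $L=N/R$ and $h=\max\{0,1-L\dist(\cdot,E)\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:round}(a)}\label{sec:a}
Choose $m\ge1$ such that the fractional part $\beta$ of $m\alpha$ lies in $(0,1/2)$, and let $\omega=2^\beta-1\le\beta$. We can make $\omega$ as small as we wish. Identify $\Tor$ with $[0,1)$, and for $0<R\le\omega/8$ define
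\[
E_k=\{x\in[0,1):\|\omega^kN2^x\|\le2(3^k-1)R\}.
\]
Then $F_N\subseteq E_0$. Suppose that $x\in E_k$ and $\dist(x+\beta,E_k)<R/N$. Since $R/N<\beta$, there are $x'\in E_k$ and $j\in\{0,1\}$ with $|x+\beta-x'-j|<R/N$. Therefore
\[
\|\omega^{k+1}N2^x\|\le\|\omega^kN2^{x+\beta}\|+\|\omega^kN2^x\|\le3\cdot2(3^k-1)R+4R,
\]
which says that $x\in E_{k+1}$. By Lemma \ref{lem:rot} and induction,
\begin{equation}\label{eq:Ek}
1-\rho(E_k)\le(2^k-1)\,Cm(\eps/R)^{1/3}.
\end{equation}
Let $k$ be least with $\omega^kN\le1/4$. Then $\omega/4<\omega^kN2^x<1/2$ on $[0,1)$, so $E_k$ is empty when $R=3^{-k}\omega/8$. By \eqref{eq:Ek} we get $\eps\ge c\,24^{-k}$, with $c$ depending on $m$. As $k\le1+\log(4N)/\log(1/\omega)$, it remains to choose $\omega$ small in terms of $\theta$.\qed

\subsection{Proof of Proposition \ref{prop:round}(b)}
We show that $\rho$ has a large atom, which is incompatible with \eqref{eq:baker}. The counting is in the spirit of the Erd\H os--Kahane argument \cite{PSS}.

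Let $\lambda=p_a$ have minimal polynomial $\sum_{i=0}^db_iz^i\in\mathbb Z[z]$. Below, $k$ ranges over the powers of $2$ with $k\ge2d$ and $k^7\le N$. A \emph{$k$-chain} for a real number $x$ is a sequence $y_0,\dots,y_{k-1}\in\mathbb F_N$ with
\[
|\log y_t-x-t\alpha|\le k^7/N\quad\text{for all }t<k .
\]
Its \emph{defects} are the numbers $\Delta_t=\sum_ib_iy_{t+i}$ for $0\le t<k-d$, and its \emph{cost} is $\sum_t\log(1+N|\Delta_t|/y_t)$. Since $\sum_ib_i\lambda^i=0$,
\begin{equation}\label{eq:defect}
\text{if $|\log y_i-x-i\alpha|\le R/N\le1$ for $t\le i\le t+d$, then $N|\Delta_t|/y_t\le CR$.}
\end{equation}
Let $\kappa_k(x)$ be the least cost of a $k$-chain for $x$. Doubling every term of a chain preserves its cost, so $\kappa_k$ is a function on $\Tor$. Choosing nearest points and using \eqref{eq:defect} shows that $\kappa_k\le Ck$.

\paragraph{Most points have cheap chains.}
Suppose that $(2k)^7\le N$. Let $\kappa^*(x)$ be the minimum of $\kappa_k$ over the points of $F_N$ at distance less than $k^7/N$ from $x$. Concatenating two $k$-chains creates $d$ new defects, so by \eqref{eq:defect}
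\[
\kappa_{2k}(x)\le\kappa_k(x)+\kappa^*(x+k\alpha)+C\log k .
\]
Lemma \ref{lem:rot}, with $E=\{x\in F_N:\kappa_k(x)\le z\}$, $m=k$ and $R=k^7$, gives
\[
\rho\{x:\kappa^*(x+k\alpha)>z\}\le\rho\{x:\kappa_k(x)>z\}+Ck^{-4/3}.
\]
Integrating over $0\le z\le Ck$ we obtain $\rho(\kappa_{2k})\le2\rho(\kappa_k)+C\log k$. Hence, for $k\ge k_0$,
\[
\rho(\kappa_k)/k\le\rho(\kappa_{k_0})/k_0+C(\log k_0)/k_0 .
\]
Next apply Lemma \ref{lem:rot} with $E=F_N$ and $R=\sqrt\eps$. Outside a set of $\rho$-measure $Ck_0^2\eps^{1/6}$, all the points $x+t\alpha$ with $t<k_0$ lie within $\sqrt\eps/N$ of $F_N$. By \eqref{eq:defect}, $\rho(\kappa_{k_0})/k_0\le Ck_0^2\eps^{1/6}$. So, given $\eta>0$, we can choose $k_0$ large and then $\eps$ small, and obtain
\begin{equation}\label{eq:cheap}
\rho(\kappa_k)\le\eta k\quad\text{for all $k\ge k_0$ in our range.}
\end{equation}

\paragraph{A long chain is determined by its defects.}
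Take $D\log N\le k<2D\log N$, where $D$ will depend only on $\lambda$, and consider $k$-chains for points of $[0,1)$. Their terms satisfy $\lambda^t/2\le y_t\le4\lambda^t$. So if $s_t=2^{\lfloor t\alpha\rfloor}/(2N)$, then $y_t/s_t$ is a positive integer which is at most $16N$. The ratios $s_t/s_{t+1}$ are bounded integers.

Suppose that two such chains, possibly for different points, have the same defects. Their difference satisfies the linear recurrence with coefficients $b_i$. Since the trace form of $\mathbb Q(\lambda)$ is nondegenerate, the difference equals $(\Tr(\xi\lambda^t))_{t<k}$ for some $\xi\in\mathbb Q(\lambda)$. For $t\in\{0,k-d\}$ put $\xi_t=\xi\lambda^t/s_{t+d}$. The numbers $\Tr(\xi_t\lambda^i)$, $i<d$, are integers of size $O(N)$, and they are the coordinates of $\xi_t$ in the basis dual to $1,\lambda,\dots,\lambda^{d-1}$. Hence the absolute logarithmic Weil height of $\xi_t$ is at most $\log N+C$; see \cite[Section 1.5]{BG} for heights. If $\xi\ne0$, the quotient $\xi_{k-d}/\xi_0$, which has the form $\lambda^{k-d}2^j$ with $j\in\mathbb Z$, has height at most $2\log N+C$.

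By the product formula, the height of a nonzero $z\in\mathbb Q(\lambda)$ is a fixed weighted $\ell^1$-norm of the vector $(\log|z|_v)_v$, indexed by the places $v$. The vectors of $\lambda$ and $2$ are not proportional, because their ratio is $\alpha$ at the given real place and is rational at a place above $2$. So $\lambda^{k-d}2^j$ has height at least $c(k-d)$, whatever $j$ is. For $D$ large this forces $\xi=0$, and the two chains coincide.

\paragraph{The contradiction.}
By \eqref{eq:cheap}, the set $E=\{x\in F_N:\kappa_k(x)\le2\eta k\}$ has $\rho(E)\ge1/2$. For a cheapest chain of a point of $E$, the numbers $n_t=\Delta_t/s_{t+d}$ are integers with $|n_t|\le CN|\Delta_t|/y_t$, so $\sum_t\log(1+|n_t|)\le C\eta k$. For any $z>1$ the number of such integer sequences is at most
\[
2^{Cz\eta k}\Big(\sum_{n\in\mathbb Z}(1+|n|)^{-z}\Big)^k .
\]
With $z=\eta^{-1/2}$, the $k$th root of this bound tends to $1$ as $\eta\to0$. Each sequence determines $y_0$, and so accounts for at most $Ck^7$ points of $E$.

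Let $K$ be given by \eqref{eq:baker} for the single letter $a$. If $\eta$ is small and $N$ is large, then $|E|\le N^{1/(24K)}$, so some point $x$ has $\rho\{x\}\ge N^{-1/(24K)}/2$. Put $M=\lfloor N^{1/(12K)}\rfloor$. By \eqref{eq:baker}, the arcs of radius $N^{-1/2}$ around the points $x-m\alpha$, $1\le m\le M$, are disjoint. By Lemma \ref{lem:rot} each has measure at least $\rho\{x\}-CMN^{-1/6}$. Thus $\rho\{x\}\le1/M+CMN^{-1/6}\le CN^{-1/(12K)}$, a contradiction for large $N$.\qed

\subsection{Proof of Proposition \ref{prop:round}(c)}
The measure $\rho$ correlates with a rapidly oscillating function. We transfer this correlation to lower and lower frequencies by the Cauchy--Schwarz inequality, a device familiar from estimates of exponential sums such as \cite{BGK}, until it contradicts equidistribution.

Let $K$ be the Diophantine exponent, let $\ee(x)=\exp(2\pi ix)$, and let $g(x)=\max\{0,1-|x-1|\}$. The integer translates of $g$ add up to $1$. Define
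\[
h_\omega(x)=\sum_{j\in\mathbb Z}g(x+j)\,\ee(\omega N2^{x+j}),\qquad
b(\omega,s)=\rho(h_\omega(\cdot-s)),\qquad B(\omega)=\max_{s\in\Tor}|b(\omega,s)| .
\]
For fixed $s$, the function $b(\cdot,s)$ is the Fourier transform of a probability measure $\rho_s$ on $[N,4N]$. For $\omega\ge1/N$, $h_\omega$ is a $C\omega N$-function. Stationarity and the Lipschitz property of $g$ give, respectively,
\begin{align}
|b(\omega,s)-\Ex\,b(\omega,s-S_m)|&\le C(\omega\sqrt m+m/N),\label{eq:b1}\\
|b(\omega,s-v)-b(\omega2^v,s)|&\le Cv\qquad(0\le v\le1).\label{eq:b2}
\end{align}

\begin{lem}\label{lem:step}
There is $C_0$ with the following property. If $\omega\ge1/N$, $M\ge2$ is an integer and
\[
B(\omega)\ge\eta\ge C_0\big(\omega\sqrt M+M/N+M^{-1/8}\big),
\]
then $B(\omega')\ge\eta^2/8$ for some $\omega'$ with $\omega M^{-K}/4\le\omega'\le2\omega M^{-3/4}$.
\end{lem}

\begin{proof}
Choose $s$ with $|b(\omega,s)|\ge\eta$. Let $U=s-S_t$, where $t$ is uniform in $\{1,\dots,M\}$ and independent of the walk. The points $S_1,\dots,S_M$ are always at mutual distances at least $M^{-K}$. So $U$ lies in a given open arc of length $M^{-K}$ with probability at most $1/M$.

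Let $Q=\lceil M^{3/4}\rceil$ and write $U=U_0-V$, where $U_0$ is a multiple of $1/Q$ and $0\le V<1/Q$. By \eqref{eq:b1} and \eqref{eq:b2}, for large $C_0$,
\[
\eta/2\le|\Ex\,b(\omega2^V,U_0)|\le\Ex\int\big|\Ex[\ee(\omega2^Vy)\mid U_0]\big|\,d\rho_{U_0}(y).
\]
Let $V'$ be an independent copy of $V$ conditionally on $U_0$. By the Cauchy--Schwarz inequality,
\[
\eta^2/4\le\Ex\,b\big(\omega(2^V-2^{V'}),U_0\big).
\]
Each of the $Q$ values of $U_0$ contributes at most $1/M$ to the probability that $|V-V'|<M^{-K}/2$, and $Q/M\le\eta^2/8$. Hence there is an outcome with $M^{-K}/2\le|V-V'|<1/Q$ at which the last integrand has modulus at least $\eta^2/8$. Take $\omega'=\omega|2^V-2^{V'}|$.
\end{proof}

Put $\zeta=1/((K+3)(8K+8))$ and $\tau=3^{-2/\zeta}\zeta/10$. Fix a frequency $\omega_0=2^\beta-1$ as in Section \ref{sec:a}, small in terms of $\tau$ and $C_0$. By \eqref{eq:Ek} with $k=1$ and $R=\sqrt\eps$, the value $b(\omega_0,0)$ tends to $1$ as $\eps\to0$, uniformly in $N$ and $\rho$. So for small $\eps$ we have $B(\omega_0)\ge\omega_0^\tau$.

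\paragraph{First descent.}
Suppose that $N^{-1/(6K)}<\omega\le\omega_0$ and $B(\omega)\ge\omega^\tau$. Lemma \ref{lem:step} applies with $\eta=\omega^\tau$ and $M=\lfloor\omega^{-3/2}\rfloor$, since its three error terms are $O(\omega^{3/16})$. As $\omega_0$ is small, we obtain
\[
\omega^{3K}\le\omega'\le4\omega^{17/8}\qquad\text{and}\qquad B(\omega')\ge\omega^{2\tau}/8\ge(\omega')^\tau .
\]
The last inequality uses $17/8>2$: the frequency falls faster than the correlation. Iterating from $\omega_0$, we reach $\omega\in[N^{-1/2},N^{-1/(6K)}]$ with $B(\omega)\ge N^{-\tau}$.

\paragraph{Second descent.}
Now apply Lemma \ref{lem:step} with $M=\lfloor N^\zeta\rfloor$, as long as $\omega N>N^{(K+2)\zeta}$. For large $N$ each step multiplies $\omega$ by a factor between $N^{-(K+1)\zeta}$ and $N^{-\zeta/2}$, so there are at most $2/\zeta$ steps. After $j$ steps $B(\omega)\ge N^{-3^j\tau}\ge N^{-\zeta/10}$, while the error terms are $O(N^{-\zeta/8})$, so the lemma remains applicable. We end with
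\begin{equation}\label{eq:low}
N^\zeta\le\omega N\le N^{(K+2)\zeta}\qquad\text{and}\qquad B(\omega)\ge N^{-\zeta/10}.
\end{equation}

\paragraph{The contradiction.}
For an integer $j\ne0$ let $\hat\rho(j)=\int\ee(jx)\,d\rho(x)$. Stationarity with $m=1$ gives $|\hat\rho(j)|\,|1-\Ex\,\ee(jS_1)|\le C|j|/N$. The real part of $1-\Ex\,\ee(jS_1)$ is at least $p_a(1-\cos2\pi j\alpha)\ge c|j|^{-2K}$, so $|\hat\rho(j)|\le C|j|^{2K+1}/N$. An $L$-function $h$ is uniformly within $CL/\sqrt J$ of its Fej\'er mean of order $J$. Hence
\[
\Big|\rho(h)-\int_{\Tor}h\Big|\le CL/\sqrt J+CJ^{2K+2}/N .
\]
Take $J=\lfloor N^{1/(4K+4)}\rfloor$ and $h=h_\omega(\cdot-s)$, with $\omega$ from \eqref{eq:low}. The right side is then $O(N^{-\zeta})$. Integration by parts gives $\int_{\Tor}h=\int_0^2g(x)\ee(\omega N2^x)\,dx=O(1/(\omega N))$. So $B(\omega)=O(N^{-\zeta})$, which contradicts \eqref{eq:low} for large $N$.\qed

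\section{Lower bounds and proofs of the theorems}\label{sec:lower}

\subsection{Codes and their survivors}
As in \cite{BLT,BS}, we replace machines by semimeasures with restricted values. Only strings of positive $\mu$-measure are considered.

\begin{defi}
An $r$-code is a function $\nu\ge0$ on strings such that $\nu(\varnothing)\le1$, $\nu(\sigma)\ge\sum_a\nu(\sigma a)$, and each $\nu(\sigma)$ is a multiple of $2^{-u(\sigma)}$ for some integer $u(\sigma)\le I(\sigma)+r(|\sigma|)+2$. A sequence $X$ survives if $\nu(X\restr_n)>0$ for all $n$.
\end{defi}

Fix an integer function $I'$, non-decreasing under extension, with $I\le I'\le I+2$. It can be chosen computable when $\mu$ is computable. Given a machine and $c\in\Nat$, let $u(\sigma)=I'(\sigma)+r(|\sigma|)+c$. Let $\nu(\sigma)$ be the measure of the set of oracles from which the machine computes every prefix $\tau$ of $\sigma$ with use at most $u(\tau)$. Membership in this set depends only on the first $u(\sigma)$ bits, so $\nu$ is an $(r+c)$-code. Every sequence with redundancy $r$ survives for one of these countably many codes. The constant $c$ affects none of our series, so we absorb it into $r$.

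In the rest of this subsection $\mu$ is memoryless, on a finite or countable alphabet, and $s\ge1$ is such that
\begin{equation}\label{eq:hyp}
\text{for some $c>0$ and all $N$, every $\eps$-stationary measure on $F_N$ has $\eps\ge cN^{1-s}$.}
\end{equation}
Fix an $r$-code $\nu$, and let $X$ have law $\mu$. Then $Z_n=\nu(X\restr_n)/\mu(X\restr_n)$ is a non-negative supermartingale. If $Z_n>0$ then $Z_n\ge2^{-r(n)-2}$, and we let $N_n$ be the least power of $2$ with $N_n\ge Z_n2^{r(n)+4}$. Thus
\begin{equation}\label{eq:Nn}
4\le N_n\le Z_n2^{r(n)+5}.
\end{equation}

\begin{lem}\label{lem:window}
There is $C_1\ge1$ such that if $Z_n>0$, $T=\lceil C_1N_n^s\rceil$ and $r(n+T)=r(n)$, then
\[
\Ex\big[\sqrt{Z_{n+T}}\ \big|\ X\restr_n\big]\le(1-1/T)\sqrt{Z_n}.
\]
\end{lem}

\begin{proof}
Condition on $X\restr_n$. Write $N=N_n$, $W_t=Z_{n+t}/Z_n$ and $w_t=\Ex\sqrt{W_t}$. The sequence $(w_t)$ is non-increasing and $w_0=1$. For a contradiction suppose that $w_T>1-1/T$.

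For $t\le T$ let $G_t$ be the event $1/4\le W_t\le4$. Since $\Ex(\sqrt{W_t}-1)^2\le2-2w_t\le2/T$, it fails with probability at most $8/T$. On $G_t$ the number $\nu(X\restr_{n+t})$ is a power of $2$ times a positive integer which is at most $Z_{n+t}2^{r(n)+2}\le N$. Define $x_t=\log\nu(X\restr_{n+t})\bmod1$ on $G_t$, and $x_t=0$ otherwise. Then $x_t\in F_N$. Let $\rho$ be the average of the laws of $x_0,\dots,x_{T-1}$.

Let $1\le m<T$. By the supermartingale inequality,
\[
\Ex\big[(\sqrt{W_{t+m}}-\sqrt{W_t})^2\ \big|\ X\restr_{n+t}\big]
\le2\sqrt{W_t}\,\Big(\sqrt{W_t}-\Ex\big[\sqrt{W_{t+m}}\ \big|\ X\restr_{n+t}\big]\Big),
\]
and the last bracket is non-negative. Therefore
\begin{equation}\label{eq:var}
\frac1T\sum_{t<T-m}\Ex\big[1_{G_t}(\sqrt{W_{t+m}}-\sqrt{W_t})^2\big]
\le\frac4T\sum_{t<T-m}(w_t-w_{t+m})\le\frac{4m}{T^2}.
\end{equation}
Let $S_{t,m}$ be the logarithm of the probability of the $m$ letters that follow $X\restr_{n+t}$. Modulo $1$ it is distributed as $S_m$, and it is independent of $x_t$. On $G_t\cap G_{t+m}$ we have
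\[
x_{t+m}=x_t+S_{t,m}+\log(W_{t+m}/W_t)\pmod 1,
\]
and the last term is $O(|\sqrt{W_{t+m}}-\sqrt{W_t}|)$. So for an $L$-function $h$, by \eqref{eq:var} and the Cauchy--Schwarz inequality,
\[
|\Ex\,\rho(h(\cdot+S_m))-\rho(h)|
\le\frac{2m}T+\frac1T\sum_{t<T-m}\Ex|h(x_t+S_{t,m})-h(x_{t+m})|
\le\frac{C(L\sqrt m+m)}T,
\]
where $C$ is absolute. The resulting bound is trivial for $m\ge T$. Thus $\rho$ is $(CN/T)$-stationary, which contradicts \eqref{eq:hyp} if $C_1$ is large.
\end{proof}

Define stopping times $0=n_0<n_1<\cdots$ as follows. If $Z_{n_i}>0$, let $T_i=\lceil C_1N_{n_i}^s\rceil$. If in addition $r(n_i+T_i)=r(n_i)$, call step $i$ \emph{long} and put $n_{i+1}=n_i+T_i$. In all other cases call it \emph{short} and put $n_{i+1}=n_i+1$. Let $\Lambda_i$ be the sum of $1/T_j$ over the long steps $j<i$. By Lemma \ref{lem:window}, $\sqrt{Z_{n_i}}\exp(\Lambda_i)$ is a non-negative supermartingale. So almost surely
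\begin{equation}\label{eq:decay}
Z_{n_i}\le C_X\exp(-2\Lambda_i)\quad\text{for all }i,
\end{equation}
where $C_X$ denotes a finite constant depending on $X$.

\begin{lem}\label{lem:null}
Assume \eqref{eq:hyp}. If $\sum_n4^{-sr(n)}$ is infinite, then the survivors of any $r$-code form a $\mu$-null set.
\end{lem}

\begin{proof}
Suppose that $X$ survives and satisfies \eqref{eq:decay}; we show that the series converges. By \eqref{eq:Nn} we have $T_i\le C_X2^{sr(n_i)}\exp(-2\Lambda_i)$. The indices covered by a long step therefore contribute
\[
T_i4^{-sr(n_i)}=\frac{(T_i2^{-sr(n_i)})^2}{T_i}\le C_X\exp(-4\Lambda_i)(\Lambda_{i+1}-\Lambda_i).
\]
The increments of $\Lambda$ are at most $1$, so these contributions have a finite sum, by comparison with $\int_0^\infty\exp(-4x)\,dx$. A short step with $r(n_i)=j$ starts within $C_X2^{sj}$ of the end of the interval $r^{-1}(j)$. So the short steps contribute at most $C_X\sum_j2^{-sj}$, which is also finite.
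\end{proof}

\subsection{From null sets to individual sequences}
A machine can be tailored to one random sequence, so a null set is not yet enough. We use the fact that Lemma \ref{lem:null} applies to all codes, effective or not.

\begin{lem}\label{lem:eff}
Let $\mu$ be a computable measure on a finite alphabet, with a computable set of null strings, and let $r$ be computable. If the survivors of every $(r+c)$-code form a null set, for every $c$, then no $\mu$-random sequence has redundancy $r$.
\end{lem}

\begin{proof}
Fix a machine and a constant, with the associated computable function $u$ and code $\nu$. There are finitely many semimeasures on the strings of length at most $n$ whose value at each $\sigma$ is a multiple of $2^{-u(\sigma)}$. For each of them take the $\mu$-measure of the strings of length $n$ on which it is positive, and let $\delta_n$ be the largest of these numbers.

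The sequence $(\delta_n)$ is computable and non-increasing. If its limit were positive, K\"onig's lemma would give a code whose survivors have positive measure. So we can compute an increasing function $\ell$ with $\delta_{\ell(i)}<2^{-i}$. The sets $\{\sigma:|\sigma|=\ell(i),\ \nu(\sigma)>0\}$ are uniformly computably enumerable. They form a Martin-L\"of test for $\mu$ which covers all survivors of $\nu$.
\end{proof}

This test is computably granular in the sense of \cite{BD}, so the lower bound extends to the sequences that are granularly random with respect to $\mu$.

\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{Proof that (a) implies (c) and (d).}
Lemma \ref{lem:upper} gives (d). The image randomness theorem (see \cite[Proposition 1]{BS}) says that each $\mu$-random sequence is the output of any given sampler for $\mu$ on some Martin-L\"of random oracle. With Lemma \ref{lem:upper} this gives (c). Each of (c) and (d) implies (b), since almost all sequences are $\mu$-random.

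\paragraph{Proof that $\neg$(a) implies $\neg$(b).}
By Section \ref{sec:arith} some $\log p_a$ is irrational. By Proposition \ref{prop:round}(b) or (c), condition \eqref{eq:hyp} holds with $s=1$. Now apply Lemmas \ref{lem:null} and \ref{lem:eff}.\qed

\subsection{Proof of Theorem \ref{thm:markov}}
Let $a_0$ be the initial state, and let $X$ list the subsequent states.

Suppose first that the probability of every cycle, and hence of every closed walk, is a power of $2$. Two paths from $a_0$ to the same state can be closed by the same return path, so the ratio of their probabilities is a power of $2$. Thus each nonzero $\mu(\sigma)$ is a power of $2$ times one of finitely many rationals. Let $q$ be a common denominator of these, and let $\nu=q2^{-q}\mu$. Each $\nu(\sigma)$ is a bounded integer times a power of $2$. So Section \ref{sec:alloc} applies with $v=I'+O(1)$ and gives redundancy $0$.

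Now suppose that the probability of some cycle is not a power of $2$. The implications from (a) to (c) and (d), and from these to (b), hold as before. Assume $\neg$(a).

Cut $X$ after each occurrence of $a_0$. The pieces are independent and identically distributed, with finite mean length, so they form a memoryless source on a countable alphabet. Some piece has a probability which is not a power of $2$; this is seen by comparing a closed walk from $a_0$ that meets the given cycle with the walk obtained by inserting the cycle. That probability is rational, so its logarithm is irrational. By Proposition \ref{prop:round}(b) the new source satisfies \eqref{eq:hyp} with $s=1$.

Let $\nu$ be an $r$-code for $\mu$ and let $L\ge1$ be an integer. For pieces $\sigma_1,\dots,\sigma_n$, put $\nu_L(\sigma_1,\dots,\sigma_n)=\nu(\sigma_1\cdots\sigma_n)$ if $|\sigma_1\cdots\sigma_j|\le Lj$ for all $j\le n$, and $0$ otherwise. This is a code for the new source and the function $n\mapsto r(Ln)$. Since $r$ is non-decreasing, $\sum_n4^{-r(Ln)}$ is infinite, so the survivors of $\nu_L$ are null by Lemma \ref{lem:null}. By the law of large numbers, almost every survivor of $\nu$ survives for some $\nu_L$. So the survivors of $\nu$ are null, and Lemma \ref{lem:eff} gives $\neg$(b).\qed

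\subsection{Proof of Theorem \ref{thm:all}}
The implication (a)$\to$(b) is \eqref{eq:BL}. Assume $\neg$(a). By the Baire category theorem it suffices to show that, for each $r$-code $\nu$, every string has an extension on which $\nu$ vanishes. We may take $u(\sigma)=\lfloor I(\sigma)\rfloor+r(|\sigma|)+2$.

Let $q$ be a common denominator of the probabilities. Fix a letter $a$ and an odd prime $\ell$ such that the $\ell$-adic valuation $v_\ell(p_a)$ is nonzero. Extend the given string to a sequence $X$ as follows. Append $a$ if this leaves $Z=\nu/\mu$ unchanged. Otherwise append a letter that decreases $Z$; one exists by the supermartingale inequality. For a contradiction suppose that $X$ survives. All times below are beyond the given string.

We claim that for some $c>0$, whenever $T=\lceil40\sqrt{N_n}\rceil$ and $r(n+T)=r(n)$, we have
\begin{equation}\label{eq:drop}
Z_n-Z_{n+T}\ge cT2^{-r(n)}.
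\end{equation}
Granting this, divide time into long and short steps as before, using this $T$. The long steps contribute a finite amount to $\sum_n2^{-r(n)}$, because $Z$ is non-increasing and positive. By \eqref{eq:Nn} there are $O(2^{j/2})$ short steps with $r=j$. So the series converges, contrary to $\neg$(a).

\paragraph{Proof of \eqref{eq:drop}.}
Put $N=N_n$. For $n\le t\le n+T$, the number $m_t=\nu(X\restr_t)2^{u(X\restr_t)}$ is an integer in $[1,N]$. If $b_t$ is the letter appended at time $t$, then
\[
m_{t+1}=p_{b_t}2^{j_t}m_t-d_t/q,\qquad\text{where }j_t=\lfloor I(X\restr_{t+1})\rfloor-\lfloor I(X\restr_t)\rfloor .
\]
Here $d_t$ is a non-negative integer which lies between $2q$ and $4q$ times $2^{r(n)}(Z_t-Z_{t+1})$, and $b_t=a$ whenever $d_t=0$. It suffices to refute $\sum_td_t\le\eps T$ for a small constant $\eps$. If $N$ is bounded, this inequality forces all $d_t$ to vanish, and then $v_\ell(m_t)$ changes by at least $T>\log N$, which is impossible. So assume that $N$ is large.

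Let $k=3\log N\le T/10$. Call $t\le n+T-k$ \emph{cheap} if $d_t+\dots+d_{t+k-1}\le10\eps k$, and call $(d_i,b_i,j_i)_{t\le i<t+k}$ its \emph{record}. For given letters $b_i$ there are at most $k+1$ possible sequences $(j_i)$, as the fractional part of $I(X\restr_t)$ varies. So the number of records of cheap times is at most
\[
(k+1)\binom{k+\lfloor10\eps k\rfloor}{k}|A|^{10\eps k}\le H:=N^{1/(4K)}
\]
for small $\eps$, with $K$ from \eqref{eq:baker}.

The record of a cheap time determines $m_t$. Indeed, if $t,t'$ share a record, then $m_{t+k}-m_{t'+k}$ is $m_t-m_{t'}$ times a power of $2$ times $\prod_ip_{b_i}$. The valuation of this product has absolute value at least $k/2>\log N$, since nearly all of its factors are $p_a$. Both differences are integers of absolute value less than $N$, so they vanish.

All but at most $T/10$ of the times $t\le n+T-k$ are cheap. Also, $v_\ell(\mu(X\restr_t))/v_\ell(p_a)$ increases by $1$ at each step, apart from at most $\eps T$ steps of bounded size, so it attains a new strict maximum at least $9T/10$ times. Hence there are at least $T/2$ cheap times at which the valuations $v_\ell(\mu(X\restr_t))$ are pairwise distinct. Two of them, $t<t'$, satisfy $m_t=m_{t'}$ and $t'-t\le4H$.

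Let $\sigma$ be the string appended between $t$ and $t'$. Then $v_\ell(\mu(\sigma))\ne0$, so \eqref{eq:baker} gives $\|I(\sigma)\|\ge5^{-K}N^{-1/4}$. On the other hand $\nu(X\restr_{t'})/\nu(X\restr_t)$ is a power of $2$. So, by \eqref{eq:Nn} and the bound on $\sum_td_t$,
\[
\|I(\sigma)\|\le\log(Z_t/Z_{t'})=O(T/N)=O(N^{-1/2}).
\]
This is a contradiction for large $N$.\qed

\subsection{Proof of Theorem \ref{thm:lead}}
It suffices to consider $r(n)=\lceil\gamma\log(n+1)\rceil$ with $\gamma>0$ rational. By Proposition \ref{prop:round}(a), a non-dyadic source satisfies \eqref{eq:hyp} for every $s>1$.

For (a), if $\gamma>1/2$ use Lemma \ref{lem:upper} as in Theorem \ref{thm:main}. If $\gamma<1/2$, choose $s>1$ with $2s\gamma\le1$ and use Lemmas \ref{lem:null} and \ref{lem:eff}.

For (b), let $\xi$ be the uniform mixture of all memoryless sources on $k$ letters. It is computable: a string of length $n$ with letter counts $n_a$ has measure $(k-1)!\prod_an_a!/(n+k-1)!$, and the conditional probabilities after it are $(n_a+1)/(n+k)$. By Stirling's formula and the law of the iterated logarithm, for each $p$ and $\mu$-almost every $X$,
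\begin{equation}\label{eq:mix}
-\log\xi(X\restr_n)=I(X\restr_n)+\Big(\frac{k-1}2+o(1)\Big)\log n .
\end{equation}
By Fubini's theorem, for almost every $p$ it holds $\mu$-almost surely that $X$ is $\xi$-random. Fix such a non-dyadic $p$. The conditional probabilities of $\xi$ along $X$ almost surely tend to $p$. So Lemma \ref{lem:upper} for $\xi$, together with \eqref{eq:mix}, gives redundancy $\gamma\log n$ for every $\gamma>k/2$.

Now let $\gamma<k/2$, and let $\nu$ be the code obtained from a machine and a constant. Choose $s>1$ and $0<\delta<1/2$ with $s(\gamma-(k-1)/2)<1/2-\delta$. Suppose that $X$ is $\xi$-random, survives, and satisfies \eqref{eq:decay} and \eqref{eq:mix}.

The code $\nu$ is at most the lower semicomputable semimeasure generated by the machine with no restriction on its use, so $\nu/\xi$ is bounded along $X$. By \eqref{eq:mix}, $Z_n\le n^{-(k-1)/2+o(1)}$. By \eqref{eq:Nn}, every step $j$ before time $n=n_i$ therefore has $T_j\le C_Xn^{1/2-\delta}$. Since $r$ takes $O(\log n)$ values up to $n$, there are $o(n)$ short steps before $n$, and the long steps cover at least $n/2$ indices when $n$ is large. Hence
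\[
\Lambda_i=\sum_{j<i,\ j\text{ long}}\frac{T_j}{T_j^2}\ge n^{2\delta}/C_X .
\]
Then \eqref{eq:decay} gives $Z_n<2^{-r(n)-2}$ for large $n=n_i$, so $Z_n=0$, a contradiction. Thus the survivors of each of the countably many codes form a null set.\qed

\end{document}
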